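\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}
\hypersetup{hidelinks}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Zp}{\mathbb Z_+}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\Sel}{\mathfrak L}
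\newcommand{\Lw}{L^{2,\lambda}_{\F}}
\newcommand{\hW}{\Delta\widehat W}
\newcommand{\nl}[1]{\|#1\|_\lambda}

\title{Fully Coupled Forward-Backward Stochastic Difference Equations with Continuous Coefficients: An Infinite-Horizon Solvability Alternative and an Exact Matrix Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a necessary and sufficient condition for the solvability of classes of fully coupled forward--backward stochastic difference equations on infinite horizon. The coefficients are merely continuous, and a class is specified by a bounded family of compact convex sets containing their slopes at infinity. For every positive discount rate, all equations of a class have a weighted square-summable adapted solution on the given probability space if and only if all its linear equations do. In that case either every solution set is bounded or every solution set is unbounded, so existence is obtained even where no a priori estimate holds. For a constant deterministic slope, the condition is equivalent to the feasibility of an explicit linear matrix inequality which does not involve the law of the noise, and an eigenvalue count decides between the two cases. We also prove the existence of optimal controls with values in a compact, possibly nonconvex set, for costs which are bounded below, and coercive in the unbounded case. A recursive portfolio model illustrates the results.
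\end{abstract}

\section{Introduction}

The classical methods for fully coupled forward--backward stochastic differential equations are the contraction method of Antonelli \cite{An} and Pardoux and Tang \cite{PT}, the four-step scheme of Ma, Protter and Yong \cite{MPY}, and the continuation method of Hu and Peng \cite{HP}, Yong \cite{Yo} and Peng and Wu \cite{PW}. Each of them proves existence together with uniqueness. In continuous time, continuity of the coefficients alone cannot replace their regularity assumptions: even a forward equation with a continuous diffusion coefficient may have no strong solution, as Barlow \cite{Ba} showed.

The theory of forward--backward stochastic difference equations (FBS$\Delta$Es) has followed the same lines. Linear systems were treated through Riccati equations by Xu, Xie and Zhang \cite{XXZ}, Xu, Zhang and Xie \cite{XZX}, and Ji and Liu \cite{JL}. Nonlinear Lipschitz systems were solved under monotonicity or domination--monotonicity conditions in \cite{JL} and by Niu, Meng, Li and Tang \cite{NMLT} on finite horizon, and by Ma, Li and Meng \cite{MLM} on infinite horizon; see \cite{Wa,ZMT} for mean-field versions. Recently, Chen and Zhang \cite{CZ} considered the system
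\begin{equation}\label{eq:fbsde}
\left\{
\begin{aligned}
&X_{t+1}=X_t+b(t,X_t,Y_t,Z_t)+\sigma(t,X_t,Y_t,Z_t)\Delta W_t,\\
&Y_t+Z_t\Delta W_t+\Delta N_t=e^{-\lambda}\bigl(Y_{t+1}+f(t+1,X_{t+1},Y_{t+1},Z_{t+1})\bigr),\\
&X_0=x_0,
\end{aligned}
\right.
\end{equation}
where $X_t\in\R^m$, $Y_t\in\R^n$, $Z_t\in\R^{n\times d}$, and the martingale $N$ is strongly orthogonal to $W$. They proved unique solvability in exponentially weighted spaces when $e^\lambda$ exceeds the spectral radius of a $2\times2$ matrix built from the Lipschitz constants. They also proved that optimal controls exist within strongly compact classes of controls.

These nonlinear results give sufficient conditions, and they leave open what actually decides the solvability of \eqref{eq:fbsde}. They also cannot reach a situation which is common on infinite horizon. Since there is no terminal condition, the set of solutions may be unbounded, and this may persist under all small changes of the coefficients. No a priori estimate is then available. For linear rational expectations models with additive noise, the root count of Blanchard and Kahn \cite{BK} separates this indeterminate case from the determinate and the unsolvable ones. That count does not apply to multiplicative noise, and it is not a global statement about nonlinear equations.

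The present paper proves such a classification for \eqref{eq:fbsde}, globally and for continuous coefficients. Let $\cA$ be a bounded adapted family of compact convex sets of linear maps, and consider all coefficients whose slopes at infinity lie in $\cA$. Theorem~\ref{thm:main} shows that, for each $\lambda>0$ and each stochastic basis, exactly one of the following holds in the space of weighted square-summable processes:
\begin{enumerate}[label=(\arabic*),nosep]
\item some linear equation of the class has no solution;
\item every equation of the class has a nonempty bounded set of solutions;
\item every equation of the class has an unbounded set of solutions.
\end{enumerate}
The first case is excluded precisely when the adjoint linear equations satisfy a uniform estimate. Thus the only obstruction to the solvability of a class is linear, and Lipschitz constants play no role in it. For instance, \eqref{eq:fbsde} is solvable for every $\lambda>0$ when the coefficients are bounded and continuous, and the existence theorem of \cite{CZ} remains true with growth constants in place of Lipschitz constants. The necessity concerns the class: an individual equation may still be solvable in case (1).

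When the slope at infinity is a constant deterministic matrix, the three cases can be recognized by a finite computation. By Theorem~\ref{thm:lmi}, case (1) is excluded if and only if a linear matrix inequality for a symmetric $(m+n)\times(m+n)$ matrix is feasible. Case (2) occurs if and only if a feasible matrix has exactly $n$ negative eigenvalues. In particular, the classification does not depend on the filtration or on the law of the noise. The admissible discount rates form a finite union of open intervals, which need not be a half-line.

The main difficulty is that bounded sets of adapted processes are not compact, while weak limits do not respect nonlinear coefficients. Stochastic versions of Schauder's theorem, such as that of Ponosov \cite{Po}, produce solutions on an enlarged space. We freeze the slope, as Lasota and Opial \cite{LO,Op} did for boundary value problems, and apply Brouwer's theorem on finite filtrations to a right inverse of the frozen equation. We then choose a cluster point of the approximate solutions separately for each $\omega$, in a way that preserves adaptedness and the conditional expectations in \eqref{eq:fbsde}. The finite filtrations, and the scheme of approximation followed by pointwise selection, are adapted from the work of Jacobovic, Levy and Solan \cite{JLS} on Bayesian games with nested information. The selection uses the conditional form, due to Babaei, Evstigneev and Schenk-Hopp\'e \cite{BES}, of Schmeidler's Fatou lemma \cite{Sc}. The quadratic forms in the matrix criterion are related to Yong's bridges \cite{Yo} and to the inertia theorem of Ostrowski and Schneider \cite{OS}. To prove their necessity, we combine a separation and isometry argument known from Kalman--Yakubovich--Popov lemmas \cite{Ra,BGM} with a uniqueness theorem of Cuntz \cite{Cu}.

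The paper is arranged as follows. Section~\ref{sec:tools} develops the selection and approximation tools. Section~\ref{sec:solv} proves the solvability alternative, and Section~\ref{sec:lmi} the matrix criterion. Section~\ref{sec:control} treats the existence of optimal controls. In Section~\ref{sec:example} the three cases are computed for a portfolio model.

\section{Adapted Cluster Points and Finite Filtrations}\label{sec:tools}

This section supplies a substitute for compactness in spaces of adapted processes. Fix $\lambda>0$ and $m,n,d\ge1$. Let $(\Omega,\F,\{\F_t\}_{t\in\Zp},\Pb)$ be a complete filtered probability space carrying an $\R^d$-valued square-integrable martingale $W$, whose increments $\Delta W_t=W_{t+1}-W_t$ satisfy
\[
\E[\Delta W_t(\Delta W_t)^\top\mid\F_t]=I_d .
\]
Nothing else is assumed about this stochastic basis. The symbol $|\cdot|$ stands for the Euclidean or Frobenius norm. Let $\nu$ be the finite measure on the adapted subsets of $\Omega\times\Zp$ given by
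\[
\int g\,d\nu=\sum_{t=0}^\infty e^{-\lambda t}\E[g_t],
\]
and let $\bar\nu$ be its total mass. For a Euclidean space $V$, the weighted space $\Lw(V)$ is the Hilbert space $L^2(\nu;V)$ of adapted processes, with norm $\nl{\cdot}$.

Put $\hW_t=(1,(\Delta W_t)^\top)^\top\in\R^{1+d}$. For any $q\ge1$, define $S:\Lw(\R^{q\times(1+d)})\to\Lw(\R^q)$ and its adjoint by
\begin{equation}\label{eq:S}
(SA)_0=0,\qquad (SA)_{t+1}=A_t\hW_t,\qquad (S^*\xi)_t=e^{-\lambda}\E[\xi_{t+1}\hW_t^\top\mid\F_t].
\end{equation}
The components of $\hW_t$ are conditionally orthonormal. Hence $S^*S=e^{-\lambda}I$ and
\begin{equation}\label{eq:bessel}
|(S^*\xi)_t|^2\le e^{-2\lambda}\E[|\xi_{t+1}|^2\mid\F_t].
\end{equation}

For a $\sigma$-field $\cG$, a \emph{$\cG$-subsequence} is a strictly increasing sequence of $\cG$-measurable integer-valued random variables. An a.s.\ bounded sequence of $\cG$-measurable random vectors converges a.s.\ along some $\cG$-subsequence \cite{KS}. We also need the following result.

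\begin{lemma}[Conditional Fatou lemma, {\cite[Theorem 2]{BES}}]\label{lem:fatou}
Let $\cG\subset\cG'$ be sub-$\sigma$-fields of $\F$, and let $\mathcal C\subset\R^q$ be a closed convex pointed cone. Let $\zeta^i$ be $\cG'$-measurable random vectors with $\E[|\zeta^i|\mid\cG]<\infty$ and $\E[\zeta^i\mid\cG]\to\mu$ a.s. Suppose that $\beta^i=\operatorname{dist}(\zeta^i,\mathcal C)$ satisfies
\[
\lim_{H\to\infty}\sup_i\E[\beta^i\mathbf 1_{\{\beta^i\ge H\}}\mid\cG]=0\quad\text{a.s.}
\]
Then $\zeta^i$ converges a.s.\ along a $\cG'$-subsequence to a random vector $\zeta$ with $\E[|\zeta|\mid\cG]<\infty$ and $\mu-\E[\zeta\mid\cG]\in\mathcal C$ a.s.
\end{lemma}

\begin{proposition}[Adapted cluster points]\label{prop:cluster}
Let $(\xi^j)$ be bounded in $\Lw(\R^q)$, and let $g^j\ge0$ be adapted with $\sup_j\int g^j\,d\nu<\infty$. Then there exist $\xi\in\Lw(\R^q)$ and an adapted $g\ge0$ such that $\int g\,d\nu\le\limsup_j\int g^j\,d\nu$ and, a.s.\ for every $t$,
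\[
\bigl(\xi_s,(S^*\xi)_s,g_s\bigr)_{s\le t}\quad\text{is a cluster point of}\quad\bigl(\xi^j_s,(S^*\xi^j)_s,g^j_s\bigr)_{s\le t},\quad j\ge1 .
\]
\end{proposition}

\begin{proof}
Let $\F_{-1}$ be trivial, and define the $\R^2_+$-valued variables
\[
h^j_t=e^{-\lambda t}\bigl(|\xi^j_t|^2,g^j_t\bigr),\qquad \Gamma^j_t=\E\Bigl[\sum_{s>t}h^j_s\Bigm|\F_t\Bigr].
\]
Choose a deterministic subsequence $\tau^{-1}$ along which $\Gamma^j_{-1}$ has a limit $\Gamma_{-1}$. For $t\ge0$ we construct an $\F_t$-subsequence $\tau^t$ of $\tau^{t-1}$ along which $(\xi^j_t,(S^*\xi^j)_t,g^j_t,\Gamma^j_t)$ converges a.s.\ to a finite limit $(\xi_t,\mu_t,g_t,\Gamma_t)$. With $h_t=e^{-\lambda t}(|\xi_t|^2,g_t)$, the limit will satisfy
\begin{equation}\label{eq:induction}
\E[h_t+\Gamma_t\mid\F_{t-1}]\le\Gamma_{t-1},\qquad e^{-\lambda}\E[\xi_t\hW_{t-1}^\top\mid\F_{t-1}]=\mu_{t-1},
\end{equation}
where the second relation is required only for $t\ge1$.

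Suppose that $\tau^{t-1}$ has been constructed. Set
\[
\zeta^i=\bigl(e^{-\lambda}\xi^j_t\hW_{t-1}^\top,\ h^j_t+\Gamma^j_t\bigr)\big|_{j=\tau^{t-1}_i},\qquad \mathcal C=\{0\}\times\R_+^2,
\]
omitting the first block when $t=0$. Since the indices are $\F_{t-1}$-measurable,
\[
\E[\zeta^i\mid\F_{t-1}]=\bigl((S^*\xi^j)_{t-1},\Gamma^j_{t-1}\bigr)\big|_{j=\tau^{t-1}_i}\longrightarrow(\mu_{t-1},\Gamma_{t-1}).
\]
The conditional second moments of $\xi^j_t$ along $\tau^{t-1}$ are bounded by the finite variable $C=e^{\lambda t}\sup_i|\Gamma_{t-1}^{\tau^{t-1}_i}|$. The distance $\beta^i$ is the norm of the first block of $\zeta^i$. Splitting according to whether $|\hW_{t-1}|>K$, we get
\[
\E[\beta^i\mathbf 1_{\{\beta^i\ge H\}}\mid\F_{t-1}]
\le\Bigl(C\,\E\bigl[|\hW_{t-1}|^2\mathbf 1_{\{|\hW_{t-1}|>K\}}\mid\F_{t-1}\bigr]\Bigr)^{1/2}+\frac{K^2C}{H}.
\]
Letting $H\to\infty$ and then $K\to\infty$ shows that Lemma~\ref{lem:fatou} applies with $\cG=\F_{t-1}$ and $\cG'=\F_t$. Along the subsequence it provides, $h^j_t+\Gamma^j_t$ converges. Hence $\xi^j_t$, $g^j_t$ and $\Gamma^j_t$ are a.s.\ bounded along it, and so is $(S^*\xi^j)_t$ by \eqref{eq:bessel}. A further $\F_t$-subsequence $\tau^t$ makes all four converge, and the conclusion of Lemma~\ref{lem:fatou} is \eqref{eq:induction}.

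The first relation in \eqref{eq:induction} gives $\sum_t\E[h_t]\le\Gamma_{-1}$. This proves $\xi\in\Lw$ and the bound on $g$. The second relation gives $\mu=S^*\xi$. Since the subsequences are nested, all coordinates with $s\le t$ converge along $\tau^t$.
\end{proof}

We next approximate the filtration. For each $t$, let $\Upsilon_t$ be an $\F_t$-measurable random element of a Polish space, having $\Delta W_{t-1}$ as a component when $t\ge1$. In the application, $\Upsilon_t$ collects the data of the equation at time $t$. The following construction is a version of the one in \cite{JLS}.

\begin{lemma}[Finite filtrations]\label{lem:finite}
There exist finite $\sigma$-fields $\cH^j_t\subset\F_t$, $j\ge1$, increasing in $t$, such that for every $t$:
\begin{enumerate}[label=\emph{(\roman*)},nosep]
\item $\Upsilon_t$ is the limit in probability of $\cH^j_t$-measurable elements as $j\to\infty$;
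\item if $j>t$ and $\eta$ is an $\cH^j_{t+1}$-measurable vector with $|\eta|\le K$, then $\E[\eta\mid\F_t]$ is a.s.\ within $K/j$ of an $\cH^j_t$-measurable vector.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $j$. For $t=j,j-1,\dots,0$, choose a finite partition $\mathcal D_t\subset\F_t$ with two properties. First, some $\sigma(\mathcal D_t)$-measurable element is within $1/j$ of $\Upsilon_t$ with probability at least $1-1/j$. Second, if $t<j$, then for each $B\in\mathcal D_{t+1}$ a version of $\Pb(B\mid\F_t)$ oscillates by at most $1/(j\,\#\mathcal D_{t+1})$ on each cell of $\mathcal D_t$. Put $\cH^j_t=\sigma(\mathcal D_0,\dots,\mathcal D_{t\wedge j})$. Then (i) holds. In (ii), write $\eta=\sum_{B\in\mathcal D_{t+1}}\eta_B\mathbf 1_B$ with $\cH^j_t$-measurable $\eta_B$ and $|\eta_B|\le K$. Then $\E[\eta\mid\F_t]=\sum_B\eta_B\Pb(B\mid\F_t)$, and the second property applies.
\end{proof}

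\begin{definition}[Null and regular sequences]
A bounded sequence $(\xi^j)$ in $\Lw$ is \emph{null} if $\xi^j_t\to0$ in probability for every $t$, that is, if $\xi^j\to0$ in $\nu$-measure. It is \emph{regular} if for every $t$ there are $\cH^j_t$-measurable $\eta^j_t$ with $\xi^j_t-\eta^j_t\to0$ in probability.
\end{definition}

By Chebyshev's inequality, each of the two classes is a vector space closed under the norm $\sup_j\nl{\xi^j}$.

\begin{lemma}[Operations on regular sequences]\label{lem:regular}
Let $(\xi^j)$ be regular.
\begin{enumerate}[label=\emph{(\roman*)},nosep]
\item For every $t$, $\xi^j_t-\E[\xi^j_t\mid\cH^j_t]\to0$ in $L^1$.
\item If the maps $\Phi_t$ are continuous and the processes $\Phi_t(\Upsilon_t,\xi^j_t)$ are bounded in $\Lw$, then they form a regular sequence.
\item The operators $S$ and $S^*$ preserve regular sequences, and they preserve null sequences.
\end{enumerate}
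\end{lemma}

\begin{proof}
Let $\chi_K$ be the projection onto the ball of radius $K$. If $(\zeta^j)$ is uniformly integrable and $\zeta^j-\eta^j\to0$ in probability, then $\chi_K(\zeta^j)-\chi_K(\eta^j)\to0$ in $L^1$. Therefore
\begin{equation}\label{eq:trunc}
\lim_{K\to\infty}\limsup_{j\to\infty}\E|\zeta^j-\chi_K(\eta^j)|=0 .
\end{equation}
With $\zeta^j=\xi^j_t$, this proves (i), since conditional expectation is a contraction in $L^1$.

For (ii), the pairs $(\Upsilon_t,\xi^j_t)$ are tight, and their distance to suitable $\cH^j_t$-measurable pairs tends to zero in probability. Given a compact set and $\varepsilon>0$, there is $\delta>0$ such that $\Phi_t$ changes by at most $\varepsilon$ within distance $\delta$ of any point of that set. This proves (ii).

The same argument proves (iii) for $S$, since $(SA^j)_{t+1}$ is a continuous function of $(\Upsilon_{t+1},A^j_t)$. For $S^*$, the variables $\zeta^j=\xi^j_{t+1}\hW_t^\top$ are uniformly integrable by the Cauchy--Schwarz inequality. In the null case they tend to zero in $L^1$. In the regular case \eqref{eq:trunc} holds with $\cH^j_{t+1}$-measurable $\eta^j$. By Lemma~\ref{lem:finite}(ii), applied to $\chi_K(\eta^j)$, the $L^1$-distance from $\E[\zeta^j\mid\F_t]$ to the $\cH^j_t$-measurable variables tends to zero.
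\end{proof}

\section{Solvability of Infinite-Horizon FBS\texorpdfstring{$\Delta$}{Delta}E with Continuous Coefficients}\label{sec:solv}

In this section we prove the solvability alternative for \eqref{eq:fbsde}. Write
\[
\vartheta=(x,(y,z))\in\cX:=\R^m\times\R^{n\times(1+d)},\qquad F=((b,\sigma),f)\in\cY:=\R^{m\times(1+d)}\times\R^n .
\]

\begin{assumption}[Slope sets]\label{ass:slopes}
For each $(\omega,t)$, $\cA_t(\omega)$ is a nonempty compact convex set of linear maps from $\cX$ to $\cY$. These sets lie in one deterministic ball, and $\operatorname{dist}(L,\cA_t)$ is $\F_t$-measurable for every linear map $L$.
\end{assumption}

We denote by $\Sel(\cA)$ the convex set of adapted processes $L$ with $L_t\in\cA_t$ a.s. The nearest-point projection onto $\cA_t$ is $1$-Lipschitz and depends $\F_t$-measurably on $\omega$. In particular, $\Sel(\cA)$ is nonempty.

\begin{assumption}[Continuity and slopes at infinity]\label{ass:F}
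The map $F:\Omega\times\Zp\times\cX\to\cY$ is adapted for each $\vartheta$ and continuous in $\vartheta$. For every $\varepsilon>0$ there is $a^\varepsilon\in\Lw(\R)$ such that, a.s.\ for all $t$ and $\vartheta$,
\begin{equation}\label{eq:asym}
\min_{L\in\cA_t}|F(t,\vartheta)-L\vartheta|\le a^\varepsilon_t+\varepsilon|\vartheta| .
\end{equation}
\end{assumption}

Every adapted continuous $F$ with $|F(t,\vartheta)|\le a_t+C|\vartheta|$ and $a\in\Lw$ satisfies this assumption for some $\cA$, for example a ball. Conversely, \eqref{eq:asym} implies such a growth bound.

\begin{definition}[Weighted solutions]
A solution of \eqref{eq:fbsde} is a process $\Theta=(X,(Y,Z))\in\Lw(\cX)$ for which the equations hold with a square-integrable martingale $N$ satisfying $N_0=0$ and $\E[\Delta N_t(\Delta W_t)^\top\mid\F_t]=0$.
\end{definition}

The backward equation says exactly that $(Y,Z)=S^*(Y+f(\cdot,\Theta))$. It then determines $N$, and $\Delta N\in\Lw$. Define
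\[
I_0(x,(y,z))=((x,0),y),\qquad \cK(A,\eta)=(SA,S^*\eta),
\]
so that $\cK:\Lw(\cY)\to\Lw(\cX)$ has norm $e^{-\lambda/2}$. Let $\iota$ be the process equal to $(x_0,0)$ at time $0$ and to zero afterwards. Then \eqref{eq:fbsde} is equivalent to
\begin{equation}\label{eq:operator}
\Theta=\iota+\cK\bigl(I_0\Theta+F(\cdot,\Theta)\bigr).
\end{equation}
For linear coefficients $F(t,\vartheta)=L_t\vartheta+\varphi_t$, this becomes
\begin{equation}\label{eq:linear}
\cT_L\Theta=\iota+\cK\varphi,\qquad \cT_L:=I-\cK M_L,\qquad M_L:=I_0+L .
\end{equation}
The adjoint equation with source $h\in\Lw(\cX)$ is $\Psi=\cK^*(M_L^*\Psi+h)$, for $\Psi=((p,q),k)\in\Lw(\cY)$. Writing $L^*\Psi+h=(H_x,(H_y,H_z))$, it takes the familiar form
\begin{equation}\label{eq:adjoint}
\left\{
\begin{aligned}
&k_{t+1}=k_t+H_y(t)+H_z(t)\Delta W_t,\qquad k_0=0,\\
&p_t+q_t\Delta W_t+\Delta R_t=e^{-\lambda}\bigl(p_{t+1}+H_x(t+1)\bigr),
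\end{aligned}
\right.
\end{equation}
with a martingale $R$ strongly orthogonal to $W$.

\begin{definition}[Nonresonance and determinacy]
The family $\cA$ is \emph{nonresonant} if \eqref{eq:linear} with $x_0=0$ has at least one solution for all $L\in\Sel(\cA)$ and $\varphi\in\Lw(\cY)$. Otherwise it is \emph{resonant}. A nonresonant family is \emph{determinate} if this solution is always unique, and \emph{indeterminate} otherwise.
\end{definition}

The definition asks for no uniformity in $L$. Our first lemma shows that uniformity is automatic.

\begin{lemma}[Uniform adjoint estimate]\label{lem:uniform}
Under Assumption~\ref{ass:slopes}, $\cA$ is nonresonant if and only if there is $c>0$ such that
\begin{equation}\label{eq:lower}
\nl{\cT_L^*v}\ge c\nl{v}\qquad\text{for all }L\in\Sel(\cA),\ v\in\Lw(\cX).
\end{equation}
\end{lemma}

\begin{proof}
Nonresonance means that the range of each $\cT_L$ contains the range of $\cK$. Since $v=\cT_Lv+\cK M_Lv$, this holds if and only if each $\cT_L$ is onto, that is, each $\cT_L^*=I-M_L^*\cK^*$ is bounded below. Assume this, and suppose that \eqref{eq:lower} fails. Then there are $L^j\in\Sel(\cA)$ and $v^j$ with $\nl{v^j}=1$ and $\nl{\cT_{L^j}^*v^j}\to0$.

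\emph{Case 1: $(v^j)$ is not null.} Passing to a subsequence, we may assume that $\int|v^j|\wedge1\,d\nu\ge\delta>0$ and that $(\cT^*_{L^j}v^j)_t\to0$ a.s.\ for every $t$. Apply Proposition~\ref{prop:cluster} to $\xi^j=(v^j,L^j)$ and $g^j=1-|v^j|\wedge1$, and call the limit $(v,L)$. By \eqref{eq:S}, $(\cK^*v^j)_t$ tends to $(\cK^*v)_t$ along any subsequence realizing the cluster point up to time $t$. Hence $L\in\Sel(\cA)$ and $v=M_L^*\cK^*v$. The bound on $g$ gives $\int|v|\wedge1\,d\nu\ge\delta$. Thus $\cT_L^*$ is not injective, a contradiction.

\emph{Case 2: $(v^j)$ is null.} We use the disjointification of Kadec and Pe{\l}czy\'nski \cite{KP}. By Lemma~\ref{lem:regular}, $\Psi^j=\cK^*v^j$ is null. The adapted sets $C_j=\{|\Psi^j|>1\}$ therefore satisfy $\nu(C_j)\to0$ and $\nl{\Psi^j\mathbf 1_{C_j^c}}\to0$. Passing to a subsequence, we may assume that $\nl{\Psi^i\mathbf 1_{C_j}}\le2^{-j}$ for $i<j$. The sets $D_i=C_i\setminus\bigcup_{j>i}C_j$ are then disjoint, and $\nl{\Psi^i\mathbf 1_{D_i^c}}\to0$. Let $L=L^i$ on $D_i$ and $L=L^1$ elsewhere. Then $L\in\Sel(\cA)$ and
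\[
\cT_L^*v^i=\cT_{L^i}^*v^i-(L-L^i)^*\Psi^i\mathbf 1_{D_i^c}\longrightarrow0\quad\text{in }\Lw .
\]
So $\cT_L^*$ is not bounded below, again a contradiction.
\end{proof}

\begin{lemma}[Right inverses and transport of kernels]\label{lem:inverse}
Suppose that Assumption~\ref{ass:slopes} and \eqref{eq:lower} hold, and fix $L^0\in\Sel(\cA)$. There are operators $\cR_L$ and $\cG_L$ on $\Lw(\cX)$, norm-continuous in $L\in\Sel(\cA)$ for the essential supremum norm, with the following properties.
\begin{enumerate}[label=\emph{(\roman*)},nosep]
\item $\cT_L\cR_L=I$, $\|\cR_L\|\le1/c$, $\cT_L\cG_L=0$ and $\|\cG_L\|\le1$.
\item If $0\ne v\in\ker\cT_{L^0}$, then $\inf_{L}\int|\cG_Lv|\wedge1\,d\nu>0$.
\item If $L^0_t$ is a component of $\Upsilon_t$ and $(L^j)$ is a regular sequence in $\Sel(\cA)$, then $(\cR_{L^j}\xi^j)$ and $(\cG_{L^j}\xi^j)$ are regular whenever $(\xi^j)$ is.
\end{enumerate}
In particular, either all the operators $\cT_L$, $L\in\Sel(\cA)$, are injective or none is.
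\end{lemma}

\begin{proof}
Choose $\alpha>0$ with $\alpha\|\cT_L\|^2\le1$ for all $L$, and set
\begin{equation}\label{eq:series}
\cR_L=\cT_L^*(\cT_L\cT_L^*)^{-1}=\alpha\sum_{i=0}^\infty\cT_L^*(I-\alpha\cT_L\cT_L^*)^i,\qquad \cP_L=I-\cR_L\cT_L .
\end{equation}
The series converges uniformly in $L$, because $\|I-\alpha\cT_L\cT_L^*\|\le1-\alpha c^2$. We have $\cR_L^*\cR_L=(\cT_L\cT_L^*)^{-1}\le c^{-2}I$, and $\cP_L$ is the orthogonal projection onto $\ker\cT_L$. By the resolvent identity, both operators are Lipschitz in $L$. Hence there is an integer $\bar n$, independent of $L$, such that the points $L(i)=L^0+(i/\bar n)(L-L^0)$ satisfy $\|\cP_{L(i)}-\cP_{L(i-1)}\|\le1/2$. Define
\[
\cG_L=\cP_{L(\bar n)}\cdots\cP_{L(1)} .
\]
Then (i) holds, and $\nl{\cG_Lv}\ge2^{-\bar n}\nl{v}$ for $v\in\ker\cT_{L^0}$.

Let $(L^j)$ be any sequence in $\Sel(\cA)$. By Lemma~\ref{lem:regular}, termwise application of $\cT_{L^j}$ or $\cT^*_{L^j}$ preserves null sequences. It also preserves regular sequences if $(L^j)$ is regular. The uniform convergence in \eqref{eq:series} extends both statements to $\cR_{L^j}$ and $\cP_{L^j}$. Applying this to the sequences $(L^j(i))_j$ proves (iii), and shows that $\cG_{L^j}^*$ preserves null sequences.

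If (ii) failed, some sequence $(\cG_{L^j}v)$ would be null, and so would $(\cG_{L^j}^*\cG_{L^j}v)$. A bounded sequence in $L^2(\nu)$ which tends to zero in measure tends to zero weakly. Therefore
\[
\nl{\cG_{L^j}v}^2=\int\langle\cG_{L^j}^*\cG_{L^j}v,v\rangle\,d\nu\longrightarrow0,
\]
contrary to the lower bound above. The last assertion follows from (i) and (ii), since $L^0$ is arbitrary.
\end{proof}

\begin{theorem}[Solvability alternative]\label{thm:main}
Under Assumption~\ref{ass:slopes}, the following statements are equivalent.
\begin{enumerate}[label=\emph{(\roman*)},nosep]
\item The family $\cA$ is nonresonant.
\item There is $C>0$ such that, for all $L\in\Sel(\cA)$ and $h\in\Lw(\cX)$, every solution $\Psi\in\Lw(\cY)$ of \eqref{eq:adjoint} satisfies $\nl{\Psi}\le C\nl{h}$.
\item Equation \eqref{eq:fbsde} has a solution for every $x_0$ and every $F$ satisfying Assumption~\ref{ass:F}.
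\end{enumerate}
If $\cA$ is determinate, there are $\varepsilon,C>0$, independent of $x_0$ and $F$, such that every solution in \emph{(iii)} satisfies
\begin{equation}\label{eq:bound}
\nl{\Theta}\le C\bigl(1+|x_0|+\nl{a^\varepsilon}\bigr).
\end{equation}
If $\cA$ is indeterminate, then for every $x_0$ and $F$ in \emph{(iii)} the set of solutions is unbounded in $\Lw(\cX)$.
\end{theorem}

\begin{proof}
Clearly (iii) implies (i). The formulas $\Psi=\cK^*v$ and $v=M_L^*\Psi+h$ give a bijection between the solutions of $\cT_L^*v=h$ and those of \eqref{eq:adjoint}. Hence (ii) is equivalent to \eqref{eq:lower}, and so to (i) by Lemma~\ref{lem:uniform}. From now on, assume that \eqref{eq:lower} holds with a constant $2c$, and fix $x_0$ and $F$.

\emph{Step 1: A continuous choice of slopes.}
Let $\cA'_t$ be the closed $c$-neighborhood of $\cA_t$, let $\pi_t$ be the projection onto it, and let $K$ bound the norms of its elements. Since $\|\cK\|\le1$, the family $\cA'$ satisfies \eqref{eq:lower} with constant $c$. The linear maps of norm at most $c$ send $\vartheta$ onto the whole ball of radius $c|\vartheta|$. Thus \eqref{eq:asym} with $\varepsilon=c$ gives $\min_{L\in\cA'_t}|F(t,\vartheta)-L\vartheta|\le a^c_t$. Define
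\[
\Lambda(t,\vartheta)=\operatorname*{argmin}_{L\in\cA'_t}\bigl(|F(t,\vartheta)-L\vartheta|^2+|L|^2\bigr),\qquad r(t,\vartheta)=F(t,\vartheta)-\Lambda(t,\vartheta)\vartheta .
\]
The minimizer is unique by strict convexity. By the continuous and measurable maximum theorems \cite[Theorems 17.31 and 18.19]{AB}, it is continuous in $\vartheta$ and adapted. Moreover,
\[
|r(t,\vartheta)|\le\bar a_t:=a^c_t+K .
\]
Put $C_0=(|x_0|+\nl{\bar a})/c$. Fix $L^0\in\Sel(\cA)$ and $v\in\ker\cT_{L^0}$, with $v\neq0$ if $\cA$ is indeterminate. Let $\cR_L$ and $\cG_L$ be given by Lemma~\ref{lem:inverse} for $\cA'$. Apply Lemma~\ref{lem:finite} to
\[
\Upsilon_t=\bigl(\Delta W_{t-1},\ L^0_t,\ v_t,\ \pi_t,\ \Lambda(t,\cdot),\ r(t,\cdot)\bigr),\qquad \Delta W_{-1}:=0 .
\]
The last three components belong to spaces of continuous functions with the topology of locally uniform convergence. These spaces are Polish, and evaluation is jointly continuous on them.

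\emph{Step 2: A finite-dimensional fixed point.}
Fix $s\ge1$. Let $\mathcal B_j$ be the set of pairs of processes $(\ell,\varphi)$ which vanish for $t>j$ and which, for $t\le j$, are $\cH^j_t$-measurable and satisfy
\[
|\ell_t|\le K,\qquad|\varphi_t|\le\E[\bar a_t\mid\cH^j_t].
\]
Here $\ell_t$ is a linear map from $\cX$ to $\cY$ and $\varphi_t\in\cY$. The set $\mathcal B_j$ is compact, convex and finite-dimensional. To $(\ell,\varphi)\in\mathcal B_j$ we associate
\begin{equation}\label{eq:frozen}
L_t=\pi_t(\ell_t),\qquad \Theta=\cR_L(\iota+\cK\varphi)+s\,\cG_Lv ,
\end{equation}
and then the pair
\[
\mathbf 1_{\{t\le j\}}\bigl(\E[\Lambda(t,\Theta_t)\mid\cH^j_t],\ \E[r(t,\Theta_t)\mid\cH^j_t]\bigr).
\]
This defines a map of $\mathcal B_j$ into itself. It is continuous by Lemma~\ref{lem:inverse} and dominated convergence. By Brouwer's theorem it has a fixed point $(\ell^j,\varphi^j)$. The corresponding processes in \eqref{eq:frozen} satisfy
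\begin{equation}\label{eq:approx}
\Theta^j=\iota+\cK w^j,\qquad w^j:=M_{L^j}\Theta^j+\varphi^j,\qquad \nl{\Theta^j-s\,\cG_{L^j}v}\le C_0 .
\end{equation}
In particular, $(\Theta^j)$ and $(w^j)$ are bounded in $\Lw$.

\emph{Step 3: The residual tends to zero.}
The sequences $(\ell^j)$ and $(\varphi^j)$ are regular by construction, and so are the constant sequences $\iota$ and $v$. Lemmas~\ref{lem:regular} and \ref{lem:inverse}(iii) show successively that $(L^j)$, $(\Theta^j)$, $(\Lambda(\cdot,\Theta^j))$ and $(r(\cdot,\Theta^j))$ are regular. By Lemma~\ref{lem:regular}(i) and the fixed point property, for every $t$,
\[
\ell^j_t-\Lambda(t,\Theta^j_t)\longrightarrow0,\qquad \varphi^j_t-r(t,\Theta^j_t)\longrightarrow0\qquad\text{in }L^1 .
\]
Since $\pi_t$ is $1$-Lipschitz and fixes $\Lambda(t,\Theta^j_t)$, the first convergence also holds with $L^j_t$ in place of $\ell^j_t$. The variables $\Theta^j_t$ are tight, and therefore
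\begin{equation}\label{eq:residual}
w^j_t-I_0\Theta^j_t-F(t,\Theta^j_t)=\bigl(L^j_t-\Lambda(t,\Theta^j_t)\bigr)\Theta^j_t+\varphi^j_t-r(t,\Theta^j_t)\longrightarrow0
\end{equation}
in probability. After passing to a diagonal subsequence, this holds a.s.\ for every $t$.

\emph{Step 4: Existence.}
Apply Proposition~\ref{prop:cluster} to $\xi^j=w^j$ and $g^j=1-(|\Theta^j|/s)\wedge1$. Call the limit $(w,g)$, and put $\Theta=\iota+\cK w$. By \eqref{eq:S}, $(w_t,\Theta_t,g_t)$ is a.s.\ a cluster point of $(w^j_t,\Theta^j_t,g^j_t)$. The continuity of $F$ and \eqref{eq:residual} give $w_t=I_0\Theta_t+F(t,\Theta_t)$. Hence $\Theta$ solves \eqref{eq:operator}, which proves (iii).

\emph{Step 5: The two alternatives.}
Suppose that $\cA$ is determinate. By the last assertion of Lemma~\ref{lem:inverse}, $\cT_L$ is invertible with inverse $\cR_L$ for every $L\in\Sel(\cA')$. Any solution $\Theta$ satisfies $\cT_L\Theta=\iota+\cK r(\cdot,\Theta)$ with $L=\Lambda(\cdot,\Theta)$. Hence $\nl{\Theta}\le C_0$, which gives \eqref{eq:bound}.

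Suppose that $\cA$ is indeterminate, and let $\delta>0$ be the infimum in Lemma~\ref{lem:inverse}(ii). It does not depend on $s$. By \eqref{eq:approx},
\[
\int\frac{|\Theta^j|}{s}\wedge1\,d\nu\ge\delta-\frac{C_0\bar\nu^{1/2}}{s}.
\]
Since $g=1-(|\Theta|/s)\wedge1$, the bound on $g$ in Proposition~\ref{prop:cluster} gives the same inequality for the solution $\Theta$ of Step 4. Consequently $\nl{\Theta}\ge s\delta\bar\nu^{-1/2}-C_0$. As $s\ge1$ is arbitrary, the set of solutions is unbounded.
\end{proof}

\begin{corollary}[Growth constants in place of Lipschitz constants]\label{cor:growth}
Let $F$ be adapted and continuous in $\vartheta$. Suppose that, for some $a\in\Lw(\R)$ and a nonnegative $2\times2$ matrix $D=(D_{ij})$ with spectral radius less than $e^\lambda$,
\begin{align*}
|x+b(t,\vartheta)|^2+|\sigma(t,\vartheta)|^2&\le a_t^2+D_{11}|x|^2+D_{12}(|y|^2+|z|^2),\\
|y+f(t,\vartheta)|^2&\le a_t^2+D_{21}|x|^2+D_{22}(|y|^2+|z|^2).
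\end{align*}
Then $F$ satisfies Assumption~\ref{ass:F} for a determinate family depending only on $D$ and $\lambda$, and \eqref{eq:fbsde} has a solution. In particular, \eqref{eq:fbsde} has a solution for every $\lambda>0$ if $F$ is adapted, bounded and continuous.
\end{corollary}

\begin{proof}
Choose $\varrho<e^\lambda$ larger than the spectral radius of $D$. The row vector $\mu=(1,1)(I-D/\varrho)^{-1}$ is positive and satisfies $\mu D\le\varrho\mu$. On both $\cX$ and $\cY$, weight the squared norms of the two factors by $\mu_1$ and $\mu_2$, and denote the resulting norms by $|\cdot|_\mu$. Let $\cA_t$ be the set of $L$ for which $M_L$ has operator norm at most $\varrho^{1/2}$ in these norms. The operator $\cK$ still has norm $e^{-\lambda/2}$, so $\cK M_L$ is a strict contraction and $\cA$ is determinate. The set $\{M_L\vartheta:L\in\cA_t\}$ is the ball of radius $\varrho^{1/2}|\vartheta|_\mu$, while
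\[
|I_0\vartheta+F(t,\vartheta)|_\mu\le(\mu_1+\mu_2)^{1/2}|a_t|+\varrho^{1/2}|\vartheta|_\mu .
\]
Thus \eqref{eq:asym} holds, and Theorem~\ref{thm:main} applies. For bounded $F$, take $D=e^{\lambda/2}I_2$ and a large constant $a$.
\end{proof}

The hypotheses of \cite[Theorem 3.6]{CZ} imply those of Corollary~\ref{cor:growth}, with $D$ equal to $1+\varepsilon$ times the matrix $\begin{psmallmatrix}\mathcal P&\mathcal Q\\ \mathcal R&\mathcal S\end{psmallmatrix}$ of that paper and $\varepsilon$ small.

\begin{remark}[Convexity cannot be dropped]
Let $m=n=d=1$, $b(0,\vartheta)=-x+e^\lambda(y+|y|+1)$ and $f(1,\vartheta)=x-y$, and let all other coefficients vanish. A solution would satisfy $Y_0=Y_0+|Y_0|+1$, so there is none. Here \eqref{eq:asym} holds with a two-point set $\cA_0$, obtained by replacing $|y|$ by $\pm y$, and with singletons at later times. Yet each associated linear equation reduces to $Y_0=Y_0\pm Y_0+\text{data}$ and is uniquely solvable.
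\end{remark}

\section{An Exact Matrix Criterion for Constant Slopes}\label{sec:lmi}

In this section $\cA_t=\{L\}$ for a deterministic linear map $L$, and we write $M=M_L$ and $\cT=\cT_L$. Assumption~\ref{ass:F} then says that $F$ is a continuous sublinear perturbation of $L$. Denote the blocks of $L$ by $b_x,b_y,\dots,f_z$. For $P=(p,q)\in\R^{m\times(1+d)}$ and $k\in\R^n$, the pair $(\xi,B)=M^*(P,k)$ is
\begin{equation}\label{eq:Mstar}
\xi=p+b_x^*p+\sigma_x^*q+f_x^*k,\qquad
B=\bigl(k+b_y^*p+\sigma_y^*q+f_y^*k,\ \ b_z^*p+\sigma_z^*q+f_z^*k\bigr).
\end{equation}
For a symmetric matrix $\Pi$ on $\R^m\times\R^n$, let $\Pi_{11}$ be its upper left $m\times m$ block and $\Pi[\xi,k]$ its quadratic form. For matrix arguments, $\Pi[P,B]$ is the sum of this form over the $1+d$ pairs of columns.

\begin{definition}[Certificate]
A symmetric matrix $\Pi$ is a \emph{certificate} for $(L,\lambda)$ if $\Pi_{11}$ is positive definite and
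\begin{equation}\label{eq:lmi}
\Pi[\xi,k]<e^{-\lambda}\,\Pi[e^\lambda P,B]\qquad\text{for all }(P,k)\ne0,
\end{equation}
where $(\xi,B)$ is given by \eqref{eq:Mstar}.
\end{definition}

This is a linear matrix inequality in $\Pi$. A certificate has at most $n$ negative eigenvalues. It has exactly $n$ if and only if the Schur complement of $\Pi_{11}$, whose form is $k\mapsto\min_\xi\Pi[\xi,k]$, is negative definite.

\begin{lemma}[Energy inequality]\label{lem:energy}
Let $\Pi$ be symmetric with $\Pi_{11}\ge0$. Let $\xi,k,B$ belong to $\Lw$, with $k_{t+1}=B_t\hW_t$, and put $P=S^*\xi$. Then
\[
\int\bigl(\Pi[\xi,k]-e^{-\lambda}\Pi[e^\lambda P,B]\bigr)\,d\nu\ge\E\,\Pi[\xi_0,k_0].
\]
\end{lemma}

\begin{proof}
Write $\xi_{t+1}=e^\lambda P_t\hW_t+\zeta_t$, where $\E[\zeta_t\hW_t^\top\mid\F_t]=0$. Then
\[
\E\,\Pi[\xi_{t+1},k_{t+1}]=\E\,\Pi[e^\lambda P_t,B_t]+\E\,\Pi[\zeta_t,0]\ge\E\,\Pi[e^\lambda P_t,B_t].
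\]
Multiply by $e^{-\lambda(t+1)}$ and sum over $t\ge0$.
\end{proof}

Call $V_0,\dots,V_d$ a \emph{proper family} if they are isometries of a Hilbert space with mutually orthogonal ranges and $\sum_iV_iV_i^*\ne I$. We use the following theorem of Cuntz \cite[Section 3]{Cu}: for any two proper families $(V_i)$ and $(V_i')$, the assignment $V_i\mapsto V_i'$ extends to a $*$-isomorphism of the $C^*$-algebras they generate. Real Hilbert spaces are complexified for this purpose.

\begin{theorem}[Matrix criterion and eigenvalue count]\label{thm:lmi}
The family $\{L\}$ is nonresonant if and only if $(L,\lambda)$ has a certificate. If $\Pi$ is any certificate, then $\{L\}$ is determinate when $\Pi$ has $n$ negative eigenvalues, and indeterminate when it has fewer.
\end{theorem}

\begin{proof}
\emph{Step 1: A certificate implies nonresonance.}
Let $\Psi=(P,k)$ solve \eqref{eq:adjoint}, and put $(\xi,B)=M^*\Psi+h$. Then $P=S^*\xi$ and $k=SB$. By \eqref{eq:lmi} and Young's inequality, there are constants $c,C>0$ with
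\begin{equation}\label{eq:diss}
\Pi[\xi,k]-e^{-\lambda}\Pi[e^\lambda P,B]\le-c|\Psi|^2+C|h|^2 .
\end{equation}
Since $k_0=0$, the integral of the left side is nonnegative by Lemma~\ref{lem:energy}. This proves statement (ii) of Theorem~\ref{thm:main}.

\emph{Step 2: An abstract adjoint solution when there is no certificate.}
Consider the quadratic forms $Q_\Pi(P,k)=e^{-\lambda}\Pi[e^\lambda P,B]-\Pi[\xi,k]$ on $\cY$, where $(\xi,B)=M^*(P,k)$ and $\Pi_{11}\ge0$. They form a convex cone. If there is no certificate, none of them is positive definite, since otherwise a small increase of $\Pi_{11}$ would give one. By separation, there is a nonzero positive semidefinite matrix $\Sigma$ with $\operatorname{tr}(\Sigma Q_\Pi)\le0$ for all these $\Pi$.

Replace the entries of $(P,k)$ by vectors of $\ell^2$ with Gram matrix $\Sigma$, and define the entries of $(\xi,B)$ in $\ell^2$ by \eqref{eq:Mstar}. The rows $P_i$ and $B_j$ are then elements of $(\ell^2)^{1+d}$. Let $G_0$ and $G_1$ be the Gram matrices of
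\[
\xi_1,\dots,\xi_m,\ k_1,\dots,k_n\qquad\text{and}\qquad e^{\lambda/2}P_1,\dots,e^{\lambda/2}P_m,\ e^{-\lambda/2}B_1,\dots,e^{-\lambda/2}B_n,
\]
respectively. We have $\operatorname{tr}(\Sigma Q_\Pi)=\operatorname{tr}(\Pi(G_1-G_0))$. The blocks of $\Pi$ other than $\Pi_{11}$ are unconstrained. Hence $G_0-G_1=\operatorname{diag}(G,0)$ with a positive semidefinite $m\times m$ matrix $G$.

Choose $\zeta_1,\dots,\zeta_m\in\R^m$ with Gram matrix $G$. The assignment
\[
(e^{\lambda/2}P_i,\zeta_i)\longmapsto\xi_i,\qquad(e^{-\lambda/2}B_j,0)\longmapsto k_j
\]
preserves inner products. As the spans are finite-dimensional, it extends to a unitary map from $(\ell^2)^{1+d}\oplus\R^m$ onto $\ell^2$. Its restrictions $V'_0,\dots,V'_d$ to the copies of $\ell^2$ form a proper family, because of the summand $\R^m$. The row operator $S'=e^{-\lambda/2}(V'_0,\dots,V'_d)$ satisfies
\[
k=S'B,\qquad P=S'^*\xi .
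\]
Define $\cK'$ and $\cT'$ in the same way as $\cK$ and $\cT$, with $S'$ in place of $S$. For $v=(\xi,B)$ we obtain $\cK'^*v=(P,k)\ne0$ and $v=M^*\cK'^*v$. Thus $\cT'^*$ is not injective.

\emph{Step 3: Transfer to the given noise.}
On $\Lw(\R)$, write $S=e^{-\lambda/2}(V_0,\dots,V_d)$. Since $S^*S=e^{-\lambda}I$, the $V_i$ are isometries with orthogonal ranges. The family is proper, because every process in the range of $S$ vanishes at time $0$. The operator $\cT\cT^*$ is a matrix of polynomials in the $V_i$ and $V_i^*$, and Cuntz's isomorphism, applied entrywise, maps it to $\cT'\cT'^*$. These two operators therefore have the same spectrum. So $\cT\cT^*$ is not invertible, $\cT^*$ is not bounded below, and $\{L\}$ is resonant by Lemma~\ref{lem:uniform}.

\emph{Step 4: Determinacy implies $n$ negative eigenvalues.}
Let $\Pi$ be a certificate and let $\cT$ be invertible. Then $I-M^*\cK^*$ is invertible, and hence so is $I-\cK^*M^*$. Thus, for each nonzero $k_0\in\R^n$, equation \eqref{eq:adjoint} with $h=0$ and initial value $k_0$ has a solution $\Psi\ne0$. Lemma~\ref{lem:energy} and \eqref{eq:diss} give
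\[
\min_{\xi\in\R^m}\Pi[\xi,k_0]\le\E\,\Pi[\xi_0,k_0]\le-c\nl{\Psi}^2<0 .
\]
So the Schur complement of $\Pi_{11}$ is negative definite.

\emph{Step 5: $n$ negative eigenvalues imply determinacy.}
Now $\Pi$ has $m$ positive and $n$ negative eigenvalues. Regard
\[
\mathcal Q(P,k,\xi,B)=\Pi[\xi,k]-e^{-\lambda}\Pi[e^\lambda P,B]
\]
as a form, and as a symmetric matrix, on $\cY\times\cX$. It is nondegenerate and has $n+m(1+d)=\dim\cY$ negative eigenvalues. By \eqref{eq:lmi} it is negative definite on the graph of $M^*$, which has this dimension. It is therefore positive definite on the $\mathcal Q$-orthogonal complement of the graph. The matrix $\mathcal Q$ maps that complement onto the Euclidean complement $\{(-M\vartheta,\vartheta):\vartheta\in\cX\}$, on which $\mathcal Q^{-1}$ is consequently positive definite. With $\widehat\Pi[x,\eta]:=-\Pi^{-1}[x,-\eta]$, this says that for some $c>0$,
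\[
\widehat\Pi[x,\eta]-e^{-\lambda}\widehat\Pi[A,e^\lambda(y,z)]\le-c|\vartheta|^2,\qquad(A,\eta)=M\vartheta .
\]
The lower right block of $\Pi^{-1}$ is the inverse of the Schur complement, so $\widehat\Pi[0,\cdot]\ge0$. Let $\cT\Theta=0$ and $(A,\eta)=M\Theta$. Then $X=SA$ and $(Y,Z)=S^*\eta$. Lemma~\ref{lem:energy}, applied to $\widehat\Pi$ with the two factors exchanged, yields $-c\nl{\Theta}^2\ge\E\,\widehat\Pi[0,\eta_0]\ge0$. Hence $\Theta=0$.
\end{proof}

\begin{corollary}[Admissible discount rates]\label{cor:rates}
For a constant slope $L$, the set of $\lambda>0$ for which $\{L\}$ is determinate and the set for which it is indeterminate are finite, possibly empty, unions of open intervals. They do not depend on the stochastic basis, and the first contains all large $\lambda$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:lmi}, both sets are described by \eqref{eq:lmi} and the inertia of $\Pi$. They are open, since a certificate remains one for nearby $\lambda$. They are semialgebraic in $e^\lambda$ by the Tarski--Seidenberg theorem. Finally, $\|\cK M\|<1$ for large $\lambda$.
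\end{proof}

\section{Existence of Optimal Controls on Infinite Horizon}\label{sec:control}

We now let the coefficients of \eqref{eq:fbsde} depend on a control. Let $U$ be a nonempty compact subset of a Euclidean space. An \emph{admissible pair} $(u,\Theta)$ consists of an adapted $U$-valued process $u$ and a solution $\Theta$ of \eqref{eq:fbsde} with coefficients $F(t,\vartheta,u_t)$. The problem is to minimize
\[
J(u,\Theta)=\sum_{t=0}^\infty\E\bigl[e^{-\lambda t}\,l(t,\Theta_t,u_t)\bigr]
\]
over all admissible pairs. When the state is unique, this is the usual minimization over controls.

\begin{assumption}[Controlled coefficients and cost]\label{ass:control}
The map $F(t,\vartheta,u)$ is adapted, is continuous in $(\vartheta,u)$, and satisfies \eqref{eq:asym} with $\cA$ and $a^\varepsilon$ independent of $u\in U$. The cost $l$ is jointly measurable, adapted and lower semicontinuous in $(\vartheta,u)$. For some $\varrho\in L^1(\nu)$ and constants $c_l,C\ge0$,
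\[
c_l|\vartheta|^2-\varrho_t\le l(t,\vartheta,u)\le C|\vartheta|^2+\varrho_t .
\]
\end{assumption}

\begin{theorem}[Existence without convexity]\label{thm:control}
Let Assumptions~\ref{ass:slopes} and \ref{ass:control} hold. If $\cA$ is determinate, or if $\cA$ is nonresonant and $c_l>0$, then every control belongs to an admissible pair and $J$ attains its minimum.
\end{theorem}

\begin{proof}
The first assertion is Theorem~\ref{thm:main}, and the bounds on $l$ make $\inf J$ finite. Let $(u^j,\Theta^j)$ be a minimizing sequence. The processes $\Theta^j$ are bounded in $\Lw$, by \eqref{eq:bound} in the first case and by $c_l>0$ in the second. Hence $w^j=I_0\Theta^j+F(\cdot,\Theta^j,u^j)$ is bounded as well. Apply Proposition~\ref{prop:cluster} to
\[
\xi^j=(w^j,u^j),\qquad g^j=l(\cdot,\Theta^j,u^j)+\varrho .
\]
Call the limit $(w,u,g)$, and put $\Theta=\iota+\cK w$. For every $t$, $(w_t,\Theta_t,u_t,g_t)$ is a.s.\ a cluster point of $(w^j_t,\Theta^j_t,u^j_t,g^j_t)$. Therefore $u_t\in U$ and $w_t=I_0\Theta_t+F(t,\Theta_t,u_t)$, so $(u,\Theta)$ is admissible. Lower semicontinuity gives $l(\cdot,\Theta,u)+\varrho\le g$. Integrating, we obtain $J(u,\Theta)\le\lim_jJ(u^j,\Theta^j)$.
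\end{proof}

By Corollary~\ref{cor:growth}, the theorem applies under the Lipschitz, discount and integrability conditions of \cite{CZ}. For compact $U$ and costs as in Assumption~\ref{ass:control}, the strong compactness of the control class assumed there is therefore unnecessary.

\section{A Financial Example: Portfolio Choice with Nonlinear Risk Feedback}\label{sec:example}

We apply the results to the recursive portfolio model of \cite[Section 5]{CZ}, with nonlinear feedback added. Here $m=n=d=1$, the wealth is $X$, the risky position is $u$, and $(Y,Z)$ is a recursive risk evaluation together with its sensitivity to the noise. The coefficients are
\[
b=r_fx-\alpha y+\theta u+\phi_1,\qquad \sigma=\rho z+\varsigma u+\phi_2,\qquad f=ax+\beta y+\gamma z+\chi u+\phi_3 .
\]
The functions $\phi_i(x,y,z,u)$ are bounded and continuous but otherwise arbitrary. They may describe, for example, capped charges which rise steeply near a risk limit. The set $U\subset\R$ is any nonempty compact set, such as a finite set of lot sizes. The cost is
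\[
l=\tfrac12\bigl(q_x(x-\bar x)^2+q_yy^2+q_zz^2+r_uu^2\bigr),\qquad q_x,q_y,q_z,r_u\ge0 .
\]
Assumption~\ref{ass:control} holds with the constant slope $L$ obtained by deleting $u$ and the $\phi_i$.

Suppose that $a\alpha>0$. The polynomial
\[
h^2-\Bigl(1+e^{-\lambda}\bigl(a\alpha+(1+\beta)(1+r_f)\bigr)\Bigr)h+e^{-\lambda}(1+\beta)(1+r_f)
\]
is negative at $h=1$, so it has a unique root $h_0>1$. Put $h_1=1-\rho(h_0-1)/\alpha$.

\begin{proposition}[Classification of the portfolio model]
Assume that $a\alpha>0$, $h_1\ne0$ and $(1+r_f)^2<e^\lambda h_0^2$, and set
\[
\kappa=e^{-\lambda/2}\Bigl(\frac{(1+\beta)^2}{h_0^2}+\frac{\gamma^2}{h_1^2}\Bigr)^{1/2}.
\]
Then $\{L\}$ is determinate if $\kappa<1$, resonant if $\kappa=1$, and indeterminate if $\kappa>1$.
\end{proposition}

\begin{proof}
Consider the linear equation with $x_0=0$ and sources $\varphi^b,\varphi^\sigma,\varphi^f$. Put
\[
\mu=\frac{h_0-1}{\alpha},\qquad \eta=aX+(1+\beta)Y+\gamma Z+\varphi^f-e^\lambda\mu X,\qquad (\eta^0,\eta^1)=S^*\eta .
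\]
Given the forward equation, the identity $S^*S=e^{-\lambda}I$ turns the backward equation into
\[
h_0Y=\mu\bigl((1+r_f)X+\varphi^b\bigr)+\eta^0,\qquad h_1Z=\mu\varphi^\sigma+\eta^1 .
\]
Substitute these expressions into the definition of $\eta$ and into the forward equation. The coefficient of $X$ in $\eta$ vanishes by the choice of $h_0$, and we obtain
\begin{gather*}
\eta=\frac{1+\beta}{h_0}\eta^0+\frac{\gamma}{h_1}\eta^1+\widetilde\varphi,\qquad
\widetilde\varphi=\varphi^f+\mu\Bigl(\frac{1+\beta}{h_0}\varphi^b+\frac{\gamma}{h_1}\varphi^\sigma\Bigr),\\
X=S\Bigl(\frac{(1+r_f)X+\varphi^b-\alpha\eta^0}{h_0},\ \frac{\varphi^\sigma+\rho\eta^1}{h_1}\Bigr).
\end{gather*}
These steps are reversible. For given $\eta$, the equation for $X$ is a strict contraction. Hence solutions correspond bijectively to solutions of $(I-\kappa V^*)\eta=\widetilde\varphi$. Here $V$ is a combination, with a unit coefficient vector, of the isometries $V_0,V_1$ of Section~\ref{sec:lmi}, and is itself an isometry.

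If $\kappa<1$, then $I-\kappa V^*$ is invertible. Let $\mathbf 1_0$ be the indicator of time $0$. The processes $V^i\mathbf 1_0$, $i\ge0$, are orthonormal, and $V^*\mathbf 1_0=0$. If $\kappa>1$, then $I-\kappa V$ is bounded below, so $I-\kappa V^*$ is onto, and its kernel contains $\sum_i\kappa^{-i}V^i\mathbf 1_0$. If $\kappa=1$, the unit vectors $j^{-1/2}\sum_{i<j}V^i\mathbf 1_0$ show that $I-V$ is not bounded below, so $I-V^*$ is not onto.
\end{proof}

Under these hypotheses, Theorems~\ref{thm:main} and \ref{thm:control} give the following conclusions, however steep the $\phi_i$ are. If $\kappa<1$, every strategy has a nonempty bounded set of wealth and risk processes, and an optimal pair exists. If $\kappa>1$, every strategy is consistent with an unbounded set of such processes, and an optimal pair still exists when $q_x,q_y,q_z>0$.

For instance, let $r_f=\beta=\rho=0$ and $a=\alpha=1$, so that $\kappa^2=e^{-\lambda}(h_0^{-2}+\gamma^2)$. For $\gamma=0$ the model is determinate for every $\lambda>0$, whereas the discount condition of \cite{CZ} requires $e^\lambda>4$ even when all $\phi_i$ vanish. For $\gamma=1$ the model is indeterminate for small $\lambda$, determinate for $e^\lambda\ge2$, and resonant at some rate in between. Thus the admissible discount rates are not, in general, described by a single threshold.

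\end{document}
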